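# How Much Better Are Carrots? The Exact Advantage of Bounded Subsidies over Bounded Tolls for Homogeneous Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can a system designer gain by paying users instead of charging them? Ferguson, Brown and Marden studied non-atomic congestion games with homogeneous users in which the incentive on each edge is capped at $\beta$ times its latency. They showed that the best subsidy is never worse than the best toll. We determine the largest factor by which it can be better, for $0<\beta<1$ and incentives tailored to the game. With one origin-destination pair and at most $n$ nodes, the supremum is exactly $1+\lfloor n/2\rfloor\beta^2/(1-\beta^2)$. With two pairs and unrestricted latencies, it is infinite on three nodes. For polynomial latencies with non-negative coefficients, we find its exact value over all networks for every degree. In affine games the advantage can be linear in $\beta$, although the worst-case guarantees of tolls and subsidies differ only at order $\beta^2$.

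## I. Introduction

When users of a network choose their own routes, the total latency can exceed the optimum. The worst ratio between the two is the *price of anarchy*. A system designer can reduce it with tolls or with subsidies, and must choose between them when the size of the transfers is limited.

Ferguson, Brown and Marden [1] compared the two under a common bound of $\beta$ times each edge's latency. For homogeneous users, their Theorem 1 says that subsidies perform at least as well as tolls. The journal version [2] states this game by game, for a designer who knows the network. To measure the difference, they compute both worst-case prices of anarchy in affine games. For small $\beta$, the ratio of these is $1+\frac23\beta^2+O(\beta^3)$. A ratio of two worst cases, however, does not bound what a designer loses by choosing tolls on a particular network. This paper determines that loss.

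The closest earlier results compare an influenced flow with one of two fixed benchmarks. Bonifaci, Salek and Schäfer [3] give tight bounds for bounded tolls against the optimal flow, with polynomial latencies. Lianeas, Nikolova and Stier-Moses [4] and Kleer and Schäfer [5] bound the harm that bounded cost perturbations cause relative to the uninfluenced Nash flow. Their bounds grow linearly with the number of nodes. Cheng and Jiang [6] bound how much approximate equilibria can change the Nash cost. In our problem both flows are optimally designed, so an upper bound must construct a toll and a lower bound must defeat every toll.

We borrow the rescaling of incentives from [1], alternating paths from [4], [5], generalized Braess graphs from [7], and a path property of series-parallel networks from [8]. Raising an edge's cost above a target load is also a known device; see [9].

Our results, all for homogeneous users, are as follows.

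**Theorem 1:** For every latency class that contains the constants and is closed under rescaling, three-node networks determine the largest advantage of subsidies.

**Theorem 2:** With one origin-destination pair and unrestricted latencies, the supremum of the advantage is $1+\lfloor n/2\rfloor\beta^2/(1-\beta^2)$ on $n$ nodes. On series-parallel networks it is $1/(1-\beta^2)$.

**Proposition 3:** We give the exact value over all networks for polynomials of degree at most $p$, with a closed form for affine games.

**Proposition 4:** In large affine networks, an advantage linear in $\beta$ occurs even with one origin-destination pair.

## II. Preliminaries

### A. System Model

A game $G$ consists of a directed graph, with parallel edges allowed, and finitely many origin-destination pairs with demands. Each edge has a continuous, non-negative, non-decreasing latency function $\ell_e$. A flow $f$ distributes each demand over simple paths and places load $f_e$ on edge $e$. Its total latency is
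$$\mathcal L(f)=\sum_e f_e\ell_e(f_e).$$
We assume that the minimum total latency $\mathcal L^{\rm opt}(G)$ is positive. We write $t^+=\max\{t,0\}$.

If $f$ uses only shortest paths for edge lengths $j_e$, then
$$\sum_e j_e(f_e-f'_e)\le 0\quad\text{for every flow } f'. \tag{1}$$

### B. Tolls & Subsidies

The designer knows $G$ and assigns each edge a continuous incentive function $\tau_e$. All users observe the edge cost $\ell_e(f_e)+\tau_e(f_e)$. A *Nash flow* uses only shortest paths for these costs. One exists by continuity.

A toll bounded by $\beta$ satisfies $0\le\tau_e\le\beta\ell_e$. A subsidy bounded by $\beta$ satisfies $-\beta\ell_e\le\tau_e\le0$. Let $\mathrm{PoA}^+(G,\beta)$ be the infimum, over bounded tolls, of the largest total latency of a Nash flow divided by $\mathcal L^{\rm opt}(G)$. Define $\mathrm{PoA}^-(G,\beta)$ in the same way for subsidies. For $0<\beta<1$, the *advantage of subsidies* is
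$$A(G,\beta)=\frac{\mathrm{PoA}^+(G,\beta)}{\mathrm{PoA}^-(G,\beta)}.$$
The result of [1], [2] is $A(G,\beta)\ge1$.

### C. Inducible Flows

**Definition 1.** For $R\ge1$, a flow $y$ is *$R$-inducible* if it uses only shortest paths for some lengths $\theta_e\ell_e(y_e)$ with multipliers $\theta_e\in[1,R]$.

These flows form a non-empty compact set. Let $C_G(R)$ be their minimum total latency.

**Lemma 1.** *For $\beta\ge0$ and for $0\le\beta<1$, respectively,*
$$\mathrm{PoA}^+(G,\beta)=\frac{C_G(1+\beta)}{\mathcal L^{\rm opt}(G)},\qquad \mathrm{PoA}^-(G,\beta)=\frac{C_G(1/(1-\beta))}{\mathcal L^{\rm opt}(G)}.$$

We therefore study $C_G(R)/C_G(R')$ for $1\le R\le R'$, and put $\delta=1-R/R'$. This ratio equals $A(G,\beta)$ when
$$R=1+\beta,\qquad R'=\frac1{1-\beta},\qquad \delta=\beta^2. \tag{2}$$

Our upper bounds use *steering costs*. Fix a target flow $y$, base multipliers $\kappa_e\in[1,R]$, and $\varepsilon>0$. Let $\lambda_e(t)$ equal $\kappa_e$ for $t\le y_e$, equal $R$ for $t\ge y_e+\varepsilon$, and be linear in between. The steering cost of $e$ is $\lambda_e(t)\ell_e(t)$. Every Nash flow for these costs is $R$-inducible.

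**Lemma 2.** *Let $y$ be $R'$-inducible. Let $x$ be a limit point, as $\varepsilon\to0$, of Nash flows for the steering costs with target $y$ and $\kappa\equiv1$. Put $O=\{e:x_e>y_e\}$, $U=\{e:x_e<y_e\}$ and $\Delta_e=|x_e-y_e|$. Then*
$$R\sum_{O}\Delta_e\ell_e(x_e)\le\sum_{U}\Delta_e\ell_e(x_e)\le\sum_{U}\Delta_e\ell_e(y_e)\le R'\sum_{O}\Delta_e\ell_e(y_e). \tag{3}$$

Both lemmas are proved in the appendix.

### D. Summary of Our Contributions

By (2), a subsidy widens the range of multipliers only by a factor $1/(1-\beta^2)$ over a toll. This raises two questions.

1. How much can the extra range be worth for a given class of latencies?
2. How does its worth depend on the network?

Theorem 1 and Proposition 3 answer the first. Theorem 2 and Proposition 4 address the second. Our formulas also cover $R=1$, where the benchmark is the uninfluenced Nash flow as in [4]–[6]. We claim no novelty for that case.

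## III. General Results

### A. Arbitrary Networks

**Theorem 1.** *Let $L$ be a class of latency functions that contains the non-negative constants and is closed under $\ell(t)\mapsto a\ell(bt)$ for $a,b>0$. Let $1\le R\le R'$. Over all games with latencies in $L$,*
$$\sup_G\frac{C_G(R)}{C_G(R')}=\sup\frac{\sum_{i=1}^2(y_i+1)\ell_i(y_i+1)}{\sum_{i=1}^2\big[y_i\ell_i(y_i)+R\ell_i(y_i+1)\big]}. \tag{4}$$
*The supremum on the right is over $\ell_1,\ell_2\in L$ and $y_1,y_2\ge0$ with*
$$0<R\sum_{i=1}^2\ell_i(y_i+1)\le R'\sum_{i=1}^2\ell_i(y_i). \tag{5}$$
*The supremum on the left is unchanged if it is restricted to networks with three nodes and three edges.*

A triangle thus plays the role that Pigou's two-link network plays for the price of anarchy [10]. We give an example and a consequence before the proof.

**Example 1.** Let $\beta=0.1$. The edges $(o,v)$, $(v,d)$ and $(o,d)$ have latencies $t$, $75$ and $110$. A mass of $24$ travels from $o$ to $v$, and a mass of $1$ from $o$ to $d$.

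If any traffic uses the bypass $(o,d)$, the route through $v$ has latency below $100$ and tolled cost below $110$. Hence no bounded toll moves anyone onto the bypass, and the total latency stays at $700$. A subsidy can lower the cost of the bypass to $99$. This moves the whole unit and gives the optimal total latency, $686$.

**Corollary 1.** *Let $0<\beta<1$. Tolls bounded by $\beta/(1-\beta)$ match subsidies bounded by $\beta$ in every game. For any smaller toll bound $\beta^+\ge0$, the ratio $\mathrm{PoA}^+(G,\beta^+)/\mathrm{PoA}^-(G,\beta)$ is unbounded over games with three nodes, two origin-destination pairs and convex latencies.*

*Proof.* The first claim follows from Lemma 1 and is implicit in [1]. For the second, let $R=1+\beta^+$ and $R'=1/(1-\beta)>R$. In the triangle constructed below, take
$$\ell_1(t)=(R'-R)(t-M)^+,\quad y_1=M,\quad \ell_2\equiv R,\quad y_2=0.$$
Then (5) holds, and the fraction in (4) is at least $M(R'-R)/(RR')$. Let $M\to\infty$. ∎

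*Proof of Theorem 1.* Call the right side of (4) $\Gamma$. Constant latencies with $y_i\to\infty$ show that $\Gamma\ge1$.

*Upper bound.* Let $y$ attain $C_G(R')$ and take $x$ as in Lemma 2. Then $C_G(R)\le\mathcal L(x)$. For $e\in O$, put
$$N_e=x_e\ell_e(x_e),\qquad D_e=y_e\ell_e(y_e)+R\Delta_e\ell_e(x_e),$$
and let $B=\sum_{e\notin O}x_e\ell_e(x_e)$. On $U$ we have $y_e\ell_e(y_e)\ge x_e\ell_e(x_e)+\Delta_e\ell_e(x_e)$. With the first inequality in (3), this gives
$$\mathcal L(x)=B+\sum_O N_e,\qquad \mathcal L(y)\ge B+\sum_O D_e.$$
It suffices to show that $\sum_O N_e\le\Gamma\sum_O D_e$.

Discard the edges of $O$ with $\ell_e(x_e)=0$, since they contribute to none of the sums. If no edges remain, we are done. Otherwise each remaining $D_e$ is positive. Consider the polytope of vectors $\omega\ge0$ with
$$\sum_O\omega_eD_e=1,\qquad \sum_O\omega_e\Delta_e\big(R\ell_e(x_e)-R'\ell_e(y_e)\big)\le0.$$
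By (3), it contains the constant vector $1/\sum_O D_e$. The linear function $\sum_O\omega_eN_e$ is maximized at a vertex, which has at most two positive coordinates.

For each positive coordinate $e$, define
$$\ell_i(t)=\omega_e\Delta_e\ell_e(\Delta_et),\qquad y_i=y_e/\Delta_e.$$
If there is only one, take $\ell_2\equiv0$ and $y_2=0$. These data satisfy (5), and their fraction in (4) is $\sum_O\omega_eN_e$. The maximum is therefore at most $\Gamma$, as required.

*Lower bound.* Take data satisfying (5). Give $(o,v)$ latency $\ell_1$ and $(v,d)$ latency $\ell_2$. Give the bypass $(o,d)$ the constant latency $c=R\sum_i\ell_i(y_i+1)$. The demands are $y_1$ from $o$ to $v$, $y_2$ from $v$ to $d$, and $1$ from $o$ to $d$.

Suppose an $R$-inducible flow puts mass $t>0$ on the bypass. Then $c\le R\sum_i\ell_i(y_i+1-t)$. By monotonicity, $\ell_i(y_i+1-t)=\ell_i(y_i+1)$ for both $i$. No user then has lower latency than with the bypass empty. Thus $C_G(R)$ equals the numerator in (4), which is also the total latency without incentives.

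Now put the whole unit on the bypass. Use multiplier $1$ there and $R'$ on the other two edges. By (5), this flow is $R'$-inducible. Its total latency is the denominator in (4). ∎

### B. One Origin-Destination Pair

**Theorem 2.** *Let $1\le R\le R'$ and $n\ge2$. Over games with one origin-destination pair, at most $n$ nodes and unrestricted latency functions,*
$$\sup_G\frac{C_G(R)}{C_G(R')}=1+\Big\lfloor\frac n2\Big\rfloor\Big(\frac{R'}R-1\Big).$$
*Over networks of any size that are series-parallel between the origin and the destination, the supremum is $R'/R$. In particular, the corresponding suprema of $A(G,\beta)$ are*
$$1+\Big\lfloor\frac n2\Big\rfloor\frac{\beta^2}{1-\beta^2}\qquad\text{and}\qquad\frac1{1-\beta^2}.$$

On a series-parallel network, switching from tolls to subsidies therefore saves at most a fraction $\beta^2$ of the total latency. Other networks can accumulate this small effect many times.

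*Proof of Theorem 2.* Let $k=\lfloor n/2\rfloor-1$. Denote the origin, destination and demand by $o$, $d$ and $r$.

*Upper bound.* Let $y$ attain $C_G(R')$, with lengths $j_e=\theta_e\ell_e(y_e)$. Let $x$ be a Nash flow for the steering costs with target $y$ and $\kappa_e=\min\{\theta_e,R\}$. Write $h_e=\lambda_e(x_e)\ell_e(x_e)$.

Call $e$ *forward* if $y_e\ge x_e$ and $y_e>0$, and *backward* if $x_e>y_e$. Then $h_e\le j_e$ on forward edges, and $h_e\ge(1-\delta)j_e$ on backward edges.

There is a simple path from $o$ to $d$ that traverses forward edges in their direction and backward edges in reverse. Suppose not, and let $S$ be the set of nodes reachable from $o$ in this way. Edges entering $S$ have $x_e\le y_e$. Edges leaving $S$ have $x_e\ge y_e$, strictly when $y_e>0$, and some leaving edge has $y_e>0$. Thus $x$ has a larger net outflow from $S$ than $y$, although both equal $r$.

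No flow enters $o$ or leaves $d$, so this path starts and ends with forward edges. It has at most $n-1$ edges, hence at most $k$ maximal runs of backward edges.

Let $D^x$ and $D^y$ be the distances from $o$ to $d$ under $h$ and $j$. Let $\pi^x(v)$ be the $h$-distance from $o$ to $v$. Let $\pi^y(v)$ be the minimum of $D^y$ and the $j$-distance from $o$ to $v$. For an edge $e=(v,w)$ on our path,
$$\pi^x(w)-\pi^x(v)\le h_e,\qquad \pi^y(w)-\pi^y(v)\le j_e,$$
with equality when $x_e>0$ and when $y_e>0$, respectively.

Follow $\pi^x-\pi^y$ along the path. It does not increase on a forward edge. On traversing a backward edge $(v,w)$ from $w$ to $v$, it changes by at most $\delta(\pi^y(w)-\pi^y(v))$. These terms telescope to at most $\delta D^y$ on each run. Hence
$$D^x\le(1+k\delta)D^y. \tag{6}$$

The difference $R-\lambda_e(x_e)$ is at most $(R-\theta_e)^+$, and it vanishes when $x_e\ge y_e+\varepsilon$. Therefore
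$$R\mathcal L(x)=rD^x+\sum_e\big(R-\lambda_e(x_e)\big)x_e\ell_e(x_e)\le rD^x+\sum_e(R-\theta_e)^+(y_e+\varepsilon)\ell_e(y_e+\varepsilon).$$
Apply (6), substitute $rD^y=\sum_e\theta_ey_e\ell_e(y_e)$, and let $\varepsilon\to0$. This gives
$$R\,C_G(R)\le\sum_e\big(\max\{\theta_e,R\}+k\delta\theta_e\big)y_e\ell_e(y_e)\le\big(R'+k(R'-R)\big)C_G(R'),$$
which is the claimed bound.

A series-parallel network has a path of forward edges whenever the value of $y$ is positive and at least that of $x$ [8]. This follows by induction: the condition passes to both parts of a series composition and to at least one part of a parallel composition. So the same argument applies with $k=0$.

*Lower bound.* Put $D^*=(k+1)R'-kR$ and $K=(k+1)D^*$. Take nodes $o,d,v_1,\dots,v_k,w_1,\dots,w_k$, and set $v_0=o$ and $w_{k+1}=d$. For $M>0$, the edges are:

- a main edge $(o,d)$ with latency $1+K(t-M)^+$;
- outer edges $(o,v_i)$ and $(w_i,d)$ with latency $K(t-1)^+$, for $1\le i\le k$;
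- cross edges $(v_i,w_i)$ with latency $1$, for $1\le i\le k$;
- lane edges $(v_i,w_{i+1})$ with latency $R'$, for $0\le i\le k$.

The demand is $M+k+1$. Each lane edge and each cross edge lies on exactly one $o$–$d$ path.

Send $M$ on the main edge and $1$ through each lane edge. Use multiplier $R'$ on the main and cross edges and $1$ elsewhere. Every path then has length $R'$, so
$$C_G(R')\le M+(k+1)R'.$$

Now take any $R$-inducible flow, with shortest path length $D$. Suppose $D<D^*$. Every used edge has latency below $D^*$. So the main edge carries less than $M+\frac1{k+1}$, and each outer edge carries less than $1+\frac1{k+1}$.

Every path that avoids lane edge $i$ uses the main edge, an edge $(w_j,d)$ with $j\le i$, or an edge $(o,v_j)$ with $j>i$. These $k+1$ edges together carry less than the demand. Thus every lane edge is used.

The $k+1$ lane paths therefore have length $D$, and the $k$ cross paths have length at least $D$. Each outer edge lies on one path of each kind. Subtracting the total length of the cross paths from that of the lane paths gives $D\ge(k+1)R'-kR=D^*$, a contradiction.

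So $D\ge D^*$, and every user has latency at least $D^*/R$. Hence
$$\frac{C_G(R)}{C_G(R')}\ge\frac{(M+k+1)D^*/R}{M+(k+1)R'}\longrightarrow 1+(k+1)\Big(\frac{R'}R-1\Big)\quad\text{as }M\to\infty.$$
For $k=0$ the network consists of two parallel edges, which settles the series-parallel case. ∎

## IV. Polynomial and Affine Congestion Games

Throughout this section, polynomials have non-negative coefficients, and $R$ and $R'$ are given by (2).

### A. The Exact Advantage

**Proposition 3.** *Let $p\ge1$ and $0<\beta<1$. Over all games with polynomial latencies of degree at most $p$, the maximum of $A(G,\beta)$ is*
$$\Gamma_p(\beta)=\max_{u\ge0}\frac{(1+u)^p+\xi(u)}{1+(1+\beta)\xi(u)},\qquad \xi(u)=u\max\Big\{(1+u)^p,\frac{(1+u)^p-1}{\beta^2}\Big\}. \tag{7}$$
*It is attained with three nodes and two origin-destination pairs. For fixed $p$ and $\beta\to0$,*
$$\Gamma_p(\beta)=1+\frac{\sqrt{p+1}-1}2\,\beta+O(\beta^2). \tag{8}$$
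*Let $\beta_0\approx0.347$ be the root of $\beta^3-3\beta+1$ in $(0,1)$. For affine games,*
$$\Gamma_1(\beta)=\begin{cases}1+\dfrac{\beta}{2+2\sqrt{2+\beta}}, & 0<\beta\le\beta_0,\\[2ex] \dfrac1{1-\beta^2+\beta^3+\beta^4}, & \beta_0\le\beta\le\frac12,\\[2ex] \dfrac4{3+2\beta-\beta^2}, & \frac12\le\beta<1.\end{cases} \tag{9}$$
*The value (9) is attained by a game in which bounded tolls give no improvement and $\mathrm{PoA}^-(G,\beta)=1$.*

At $\beta=0.05$, the best toll in an affine game can be $1.03\%$ worse than the best subsidy, while the worst-case guarantees of [1] differ by $0.16\%$. By (8) and Theorem 2, two-link networks miss the order of the advantage as $\beta\to0$.

For $\beta\ge p/(p+1)$, subsidies always reach the optimum [1]. In that range (7) reduces to the known price of anarchy of bounded tolls [3]. The new range is $\beta<p/(p+1)$.

*Proof.* For data satisfying (5), put
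$$X=\sum_i\ell_i(y_i+1),\quad Y=\sum_i\ell_i(y_i),\quad Z=\sum_iy_i\ell_i(y_i),\quad V=\sum_iy_i\ell_i(y_i+1).$$
The fraction in (4) is $(V+X)/(Z+RX)$, and (5) gives $X-Y\le\beta^2X$. If $Z=0$, then $V=0$ and the fraction is at most $1$, the value at $u=0$ in (7).

Suppose $Z>0$. For each $i$ with $y_i\ell_i(y_i)>0$, set
$$\omega_i=\frac{y_i\ell_i(y_i)}Z,\qquad \rho_i=\frac{\ell_i(y_i+1)}{\ell_i(y_i)}.$$
The degree bound gives $1\le\rho_i\le(1+1/y_i)^p$, so $1/y_i\ge\rho_i^{1/p}-1$. Define $u\ge0$ by $(1+u)^p=\sum_i\omega_i\rho_i=V/Z$.

The functions $\rho^{1+1/p}-\rho$ and $\rho^{1+1/p}-\rho^{1/p}-\rho+1$ are convex. Jensen's inequality gives
$$\frac XZ\ge\sum_i\omega_i\rho_i(\rho_i^{1/p}-1)\ge u(1+u)^p,$$
$$\frac{\beta^2X}Z\ge\frac{X-Y}Z\ge\sum_i\omega_i(\rho_i-1)(\rho_i^{1/p}-1)\ge u\big((1+u)^p-1\big).$$
Thus $X/Z\ge\xi(u)$. Since $((1+u)^p+s)/(1+Rs)$ decreases in $s$, (7) is an upper bound.

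Conversely, for $u>0$ take
$$y_1=1/u,\quad \ell_1(t)=u(ut)^p,\quad y_2=0,\quad \ell_2\equiv\xi(u)-u(1+u)^p. \tag{10}$$
Then $Z=1$, $V=(1+u)^p$, $X=\xi(u)$, and (5) holds. So the triangle realizes the fraction in (7), which we call $F(u)$. We have $F(0)=1$, $F'(0)=p-\beta>0$, and $F(u)\to1/R$ as $u\to\infty$. The maximum is therefore attained at some $u>0$.

*Small $\beta$.* The inequality $F(u)>1$ requires $(1+u)^p-1>\beta\xi(u)$, hence $u<\beta$. Put $u=\beta t$. Uniformly for $t\in[0,1]$, we have $\xi(u)=pt^2+O(\beta)$ and
$$F(u)=1+\beta\,\frac{pt(1-t)}{1+pt^2}+O(\beta^2).$$
The last fraction is largest at $t=1/(1+\sqrt{p+1})$, which gives (8).

*Affine games.* The two branches of $\xi$ meet at $u_0=\beta^2/(1-\beta^2)$. With $z=1/(1+u)$ and $t=u/\beta$,
$$F(u)=\frac1{z^2+R(1-z)}\quad(u\le u_0),\qquad F(u)=1+\beta\,\frac{t(1-t)}{1+Rt^2}\quad(u\ge u_0).$$
The first expression increases in $u$ until $z=R/2$ and then decreases. It increases on all of $[0,u_0]$ exactly when $\beta\le1/2$.

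The derivative of the second has the sign of $1-2t-Rt^2$. Its peak is at $t^*=1/(1+\sqrt{2+\beta})$, with value $1+\beta t^*/2$. Substituting $t=u_0/\beta$ shows that $\beta t^*\ge u_0$ exactly when $1-3\beta+\beta^3\ge0$.

The maximizer in the three ranges of (9) is thus given by $t=t^*$, $u=u_0$ and $z=R/2$, respectively. This yields the stated values.

Finally, put the whole unit on the bypass of the triangle (10). The marginal social cost of the other route is $\xi(u)+u(1-u)$, while that of the bypass is $R\xi(u)$. This $R'$-inducible flow is therefore optimal if $\beta\xi(u)\le u(1-u)$. The condition reads $Rt^*\le1$ in the first range and $z\ge R/2$ in the other two. It holds in each. ∎

### B. Affine Games with One Origin-Destination Pair

The games of Proposition 3 use two origin-destination pairs, and those of Theorem 2 use steep non-affine latencies. An advantage of order $\beta$ needs neither.

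**Proposition 4.** *Over affine games with one origin-destination pair,*
$$\sup_G A(G,\beta)\ge1+\tfrac7{48}\beta-O(\beta^2)\qquad\text{as }\beta\to0.$$

The coefficient $7/48\approx0.146$ compares with the upper bound $(\sqrt2-1)/2\approx0.207$ from (8). In the construction, users hop along a line of congestible edges, and longer hops reduce the load on them.

*Proof.* Fix a small $\beta$ and set
$$k=\lceil1/\beta\rceil,\qquad z=\frac k{k+1},\qquad g=\frac{R'(z+\frac12)}k,\qquad c=\frac{R'}2+g.$$
For $i=1,\dots,N$, create an edge $(v_i,w_i)$ with latency $t$. Whenever the endpoints exist, add a *short hop* $(w_i,v_{i+k})$ with latency $\frac12$ and a *long hop* $(w_i,v_{i+k+1})$ with latency $c$. Add entry edges $(o,v_i)$ for $i\le k+1$ and exit edges $(w_i,d)$ for $i\ge N-k$, all with latency $K=kg/(R'-1)$. The demand is $k$. Below, $o(1)$ refers to $N\to\infty$ with $\beta$ fixed.

*Subsidies.* Send $z$ through each entry edge and continue by long hops until an exit is reached. Every edge $(v_i,w_i)$ has load $z$. Use multiplier $R'$ on these edges and on short hops, and $1$ on long hops. Give entry edge $i$ length $K+(i-1)g$ and exit edge $i$ length $K+(N-i)g$. Both lie in $[K,R'K]$.

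An edge $(v_i,w_i)$ together with the next hop has length $g$ times the increase in index. All $o$–$d$ paths thus have equal length, and the flow is $R'$-inducible. Since $c=\frac12+2\beta+O(\beta^2)$,
$$\frac{C_G(R')}N\le z(z+c)+o(1)=\frac32-\frac\beta2+O(\beta^2)+o(1). \tag{11}$$

*Tolls.* Let $f$ be any $R$-inducible flow. For $i<N-k$, let $1+\eta_i$ be its load on $(v_i,w_i)$, and let $\phi_i$ be its load on the long hop from $w_i$. The short hop from $w_i$ then carries $1+\eta_i-\phi_i$. All sums below run over these indices. The remaining edges are bounded in number, load and latency independently of $N$.

Put $\mu=\frac1{kN}\sum_i\phi_i\ge0$. Every path advances the index by $N$, up to a bounded error. Therefore $\frac1N\sum_i[k(1+\eta_i)+\phi_i]=k+o(1)$, that is,
$$\frac1N\sum_i\eta_i=-\mu+o(1).$$

Apply (1) with the flow $f'$ that sends one unit through each of the first $k$ entry edges and takes short hops for as long as possible. For some multipliers $\theta,\theta',\theta''\in[1,R]$, index $i$ contributes
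$$\theta(1+\eta_i)\eta_i+\tfrac12\theta'(\eta_i-\phi_i)+\theta''c\phi_i.$$
Any $\theta\in[1,R]$ satisfies $\theta\eta\ge(R-\frac\beta2)\eta-\frac\beta2|\eta|$. Also $\eta^2-\frac34\beta|\eta|\ge-\frac9{64}\beta^2$. So the contribution is at least
$$\big(\tfrac32R-\tfrac34\beta\big)\eta_i+\big(c-\tfrac R2\big)\phi_i-\tfrac9{64}\beta^2.$$
Summing over $i$ and dividing by $N$ gives
$$\Big[k\big(c-\tfrac R2\big)-\tfrac32R+\tfrac34\beta\Big]\mu\le\tfrac9{64}\beta^2+o(1).$$
Here
$$k\big(c-\tfrac R2\big)=\tfrac k2(R'-R)+R'\big(z+\tfrac12\big)=\tfrac32R-\tfrac\beta2+O(\beta^2).$$
The bracket is thus $\frac\beta4+O(\beta^2)$, and $\mu\le\frac9{16}\beta+O(\beta^2)+o(1)$.

Using $(1+\eta_i)^2\ge1+2\eta_i$ and $k(c-\frac12)=2+O(\beta)$, we obtain
$$\frac{\mathcal L(f)}N\ge\frac32-\Big[\frac52-k\Big(c-\frac12\Big)\Big]\mu-o(1)\ge\frac32-\frac9{32}\beta-O(\beta^2)-o(1).$$
The error terms are uniform in $f$. Divide by (11) and let $N\to\infty$. ∎

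## V. Conclusion

For homogeneous users, we have found how large the advantage of subsidies established in [1] can be. It is of order at most $\beta^2$ on series-parallel networks with one origin-destination pair. It reaches order $\beta$ in affine games, and it is unbounded in general. Two questions remain open: the exact value for polynomial games with one origin-destination pair, and the corresponding range of the ratio for heterogeneous users.

## Appendix

*Proof of Lemma 2.* Let $x^\varepsilon\to x$ be the Nash flows. By (1),
$$\sum_e\lambda_e(x_e^\varepsilon)\ell_e(x_e^\varepsilon)(x_e^\varepsilon-y_e)\le0.$$
Along the sequence, the multiplier is eventually $R$ on $O$ and $1$ on $U$. The terms of all other edges tend to zero. This proves the first inequality in (3). The second follows from the monotonicity of the latencies. For the third, apply (1) to $y$ with $f'=x$, and use $\theta_e\ge1$ on $U$ and $\theta_e\le R'$ on $O$. ∎

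*Proof of Lemma 1.* Bounded tolls produce exactly the continuous costs between $\ell_e$ and $R\ell_e$, where $R=1+\beta$. Multiplying all costs by a positive constant preserves Nash flows [1, Lemma 1]. Bounded subsidies are therefore equivalent to the same family of costs with $R=1/(1-\beta)$. In both cases every Nash flow is $R$-inducible, so its total latency is at least $C_G(R)$.

For the converse, let $y$ attain $C_G(R)$ and use the steering costs with target $y$ and $\kappa\equiv1$. Choose a worst Nash flow for each $\varepsilon$, and let $x$ be a limit point as $\varepsilon\to0$. Apply Lemma 2 with $R'=R$.

By monotonicity, the last sum in (3) is at most the first, so equality holds throughout. This forces $\ell_e(x_e)=\ell_e(y_e)$ on every edge. Consequently
$$\mathcal L(x)-\mathcal L(y)=\sum_O\Delta_e\ell_e(x_e)-\sum_U\Delta_e\ell_e(x_e)\le0.$$
The infimum of the worst Nash latency is thus $C_G(R)$. ∎
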